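# The Order of Inconsistency and the Locking Threshold of Integral Penalty Transcriptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how inconsistent the constraints of an integral penalty transcription are, and hence how small its penalty parameter $\omega$ may be. For a generic smooth system with $n$ states and $m<n$ controls on a short horizon, elements of degree $p$ and size $h$ have least residual $h^{(1+m/n)p+O(1)}$. This exceeds the order $p$ on which existing convergence analyses rest. The transcription converges when $\omega$ is above the square of this quantity, and its optimal values diverge below it. For scalar analytic systems we identify the exact threshold $\omega\asymp h^{4p}$ under a regularity condition. At the threshold the method solves a different control problem, which we compute. Below it the state locks at its initial value.

## I. Introduction

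### A. Problem Statement

We consider the optimal control problem

$$
\min\ J(y,u):=\int_0^T L(t,y,u)\,dt\quad\text{s.t.}\quad y(0)=y_0,\quad \dot y=f(y)+Bu,\quad y(t)\in\mathcal Y,\quad u(t)\in\mathcal U. \tag{OCP}
$$

Here $f\in C^\infty(\mathbb R^n,\mathbb R^n)$, and $B\in\mathbb R^{n\times m}$ has rank $m\ge1$. The sets $\mathcal Y,\mathcal U$ are compact and convex with nonempty interior, and $y_0\in\operatorname{int}\mathcal Y$. The function $L$ is continuous, and convex in $u$. The optimal value is $J^\star$.

*1) Transcription.* Fix a degree $p$ and a uniform mesh of size $h$. Let $\mathcal B_h$ be the set of piecewise polynomial pairs $(y_h,u_h)$ of degree at most $p$, with values in $\mathcal Y\times\mathcal U$, such that $y_h$ is continuous and $y_h(0)=y_0$. The quadratic penalty program is

$$
\Phi_h^\star:=\min_{\mathcal B_h}\Big(J+\frac{r}{2\omega}\Big),\qquad r:=\int_0^T|\dot y_h-f(y_h)-Bu_h|^2\,dt. \tag{QPP}
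$$

*2) Inconsistency.* We call $\iota_h:=\min_{\mathcal B_h}\sqrt r$ the *inconsistency*.

*3) Convergence.* We let $h\to0$ with $\omega=\omega(h)$, and write $a\ll b$ for $a/b\to0$. The transcription *converges* if $\Phi_h^\star\to J^\star$ and every cluster point of its minimizers solves (OCP). Cluster points are taken uniformly in $y$ and weakly in $L^2$ in $u$.

### B. Motivation

Neuenhofen and Kerrigan [1] give a modified augmented Lagrangian method for (QPP), whose advantage appears when $\omega$ is very small. They also observe that too small a value of $\omega$ destroys optimality, and they describe the inconsistency of their linear elements as being of order $h$. We ask: what is the true order of the inconsistency, and how small may $\omega$ be for a given smooth system?

### C. Literature Review

*1) Integral penalty methods.* These go back to [2], [3]. The analysis in [4], [5] assumes that a given trajectory is approximated with order $\ell\le p$, and derives convergence of order $\ell/2$. A comparison of this kind guarantees at best $\sqrt r=O(h^p)$, and thus covers only $\omega\gg h^{2p}$. We know of no generic lower bound on $\iota_h$ and no description of the critical regime. We borrow the term *locking* from finite element analysis [6].

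*2) Geometric approximation.* The idea of spending the freedom in a parametrization on a higher approximation order is due to [7]–[9]. Planar interpolation is treated in [10], and for all degrees in [11]. Brysiewicz [12] counts the polynomial plane curves of degree $p$ that have contact $2p$ with a generic curve, and shows that a real one exists when $p$ is squarefree. He leaves open whether these curves are nonsingular at the point of contact. We need this property and prove it. These works concern curves, not control systems.

### D. Challenges

On each interval, the control has $m(p+1)$ coefficients, and cancelling one further order of the residual costs $n$ equations. This suggests the order

$$
S:=p+\lfloor m(p+1)/n\rfloor .
$$

The count proves neither bound. The equations are nonlinear and need not have real solutions. Moreover, derivatives of $u_h$ may blow up as $h\to0$, so an overdetermined system might still be solved asymptotically.

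### E. Contributions

We prove convergence for $\omega$ far below $h^{2p}$ under a finite-dimensional rank condition (Theorem 1). We show that the generic order of $\iota_h$ is at most $S$, and that $S$ is attained on an open set of systems (Theorem 2). For generic systems and short horizons, the two bounds differ by a constant independent of $p$ (Theorem 3). We do not determine the exact order within this gap. For scalar systems we compute the limit at the critical scaling (Theorem 4).

### F. Structure of the Paper

Section II constructs elements with small residual. Sections III and IV analyze systems and the scalar case. Section V gives examples.

## II. Derivation of Elements with Small Residual

We pose an auxiliary problem whose size does not depend on $p$, substitute $s\mapsto s^k$ in its solution, and restore the drift by perturbation. The symbol $[s^j]$ extracts a Taylor coefficient at $s=0$.

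### A. Auxiliary Problem

Let $d,e\ge1$. For a polynomial $V:\mathbb R\to\mathbb R^m$ of degree at most $d$ with $V(0)=0$, define

$$
M_l:=[s^l]\,Df(x+BV(s))B,\qquad H:=(M_{a+b})_{0\le a<e,\ 1\le b\le d}\in\mathbb R^{ne\times md}.
$$

We call $V$ a *$(d,e)$-seed at $x$* if

$$
[s^j]\,f(x+BV(s))=0\quad(d<j<d+e),\qquad \operatorname{rank}H=ne. \tag{1}
$$

The Jacobian of these equations with respect to the coefficients $V_d,\dots,V_1$ consists of the first $e-1$ block rows of $H$. By the implicit function theorem, seeds persist under small changes of $x$ and $C^{d+e}$-small changes of $f$.

### B. Rescaled System

**Lemma 1 (Local Element).** *Let $f$ have a $(d,e)$-seed at each point of a compact set $K$. Let $p\ge2d+2$ and*

$$
k:=\lfloor(p-2)/d\rfloor,\qquad \sigma:=(d+e)k .
$$

*For all $x\in K$ and $v\in\mathcal U$ there are polynomials $y,u$ of degree at most $p$, with uniformly bounded coefficients, such that*

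$$
y(0)=x,\qquad u(0)=v,\qquad \dot y-f(y)-Bu=O(t^\sigma).
$$

*Proof:* By lowering the degree we may assume $p=dk+2$. By compactness it suffices to work near one point $x_*\in K$, with seed $V$.

Let $W(s)=\sum_{i=1}^pW_is^i$ and $\varepsilon\in\mathbb R$. Let $Y$ be the Taylor polynomial of degree $p$ of the solution of $Y'=\varepsilon f(Y)+BW'$, $Y(0)=x$. The coefficients $F_j:=[s^j]f(Y(s))$ are smooth in $(x,\varepsilon,W)$. As Taylor series,

$$
Y'-\varepsilon f(Y)-BW'=-\varepsilon\sum_{j\ge p}F_js^j .
$$

We solve $F_j=0$ for $p\le j<\sigma$. At $\varepsilon=0$ we have $Y=x+BW$. Hence, by (1), $W(s)=V(s^k)$ is a solution at $(x_*,0)$. It has $W_1=0$ because $k\ge2$.

At this solution, $\partial F_j/\partial W_i$ equals $M_{(j-i)/k}$ if $k$ divides $j-i$, and zero otherwise. Write the indices of the equations, and of the unknowns $W_2,\dots,W_{dk+1}$, as

$$
j=(d+a)k+\rho,\qquad i=(d-b)k+\rho,\qquad 2\le\rho\le k+1 .
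$$

Then $0\le a<e$, and $b$ runs through $1,\dots,d$. The Jacobian is block diagonal with respect to $\rho$, and each block consists of block rows of $H$. It is therefore surjective.

The implicit function theorem gives a solution $W$ that depends continuously on $(x,\varepsilon,W_1)$ in a compact neighborhood of $(x_*,0,0)$. Fix $\varepsilon>0$ so small that $W_1=\varepsilon v$ is allowed for all $v\in\mathcal U$. Then $y(t):=Y(t/\varepsilon)$ and $u(t):=W'(t/\varepsilon)/\varepsilon$ have the required properties. ∎

### C. Existence of Seeds

Condition (1) forces $e/d\le m/n$. Equality is attained generically.

**Lemma 2 (Density).** *The functions $f$ that have a $(d,e)$-seed at $y_0$, for some $d,e$ with $ne=md$, form an open dense subset of $C^\infty$.*

*Proof:* Openness was shown above. Fix $f$ and $N\ge1$. We may prescribe finitely many derivatives of order greater than $N$ at $y_0$ by an arbitrarily $C^N$-small perturbation. To do so, add a polynomial that vanishes to order $N+1$ at $y_0$, multiplied by a cutoff of small support.

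Put $q=N+1$, $d=nq$, $e=mq$ and $V(s)=sv$, where $v$ is the last unit vector of $\mathbb R^m$. Then

$$
M_l=\frac1{l!}D^{l+1}f(y_0)[Bv,\dots,Bv,B\,\cdot\,],\qquad [s^{l+1}]f(y_0+sBv)=\frac{M_lv}{l+1}.
$$

Since $B$ is injective, the matrices $M_l$ with $N\le l<d+e$ can be prescribed freely. The equations in (1) read

$$
M_lv=0\qquad(d\le l\le d+e-2). \tag{2}
$$

Subject to (2), $\det H$ is a polynomial in the free entries. Its homogeneous part of degree $ne$ is obtained by setting $M_l=0$ for $l<N$. It therefore suffices to find one nonsingular $H$ that satisfies (2) and has $M_l=0$ for $l<N$.

For $0\le\alpha<n$ and $0\le\beta<m$, set

$$
(M_l)_{\alpha\beta}:=\begin{cases}1&\text{if } l+\alpha e+\beta d\equiv-1\pmod{ne},\\0&\text{otherwise.}\end{cases}
$$

The row labels $a+\alpha e$ and the column labels $b+\beta d$ each run once through the residues modulo $ne=md$. Thus $H$ is a permutation matrix.

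If $M_l\ne0$ then $l\equiv-1\pmod q$, so $l\ge N$. If the last column of $M_l$ is nonzero then $l\equiv d-1\pmod e$, which gives (2). ∎

### D. Discussion

*1) Seeds without equations.* For $e=1$, condition (1) reduces to

$$
\operatorname{rank}[M_1\ \cdots\ M_d]=n .
$$

With $V(s)=sv$ these matrices are unconstrained. The condition therefore holds generically at $y_0$ for $d=\lceil n/m\rceil$. If $md\ge2n$, its failure has codimension $md-n+1>n$. By Thom's transversality theorem, a generic $f$ then has a $(d,1)$-seed at every point.

*2) Structured drift.* If $f$ takes values in a fixed subspace of dimension $n'$, so do all $F_j$. Lemma 1 and Theorem 1 then hold, with the same proofs, when $ne$ is replaced by $n'e$ in (1).

## III. Convergence Analysis

Throughout, integrals are exact and minimizers are global. We use the following standard fact.

**(C)** *If $(y_h,u_h)\in\mathcal B_h$ and $r\to0$, then a subsequence converges to a feasible pair $(y,u)$ with $J(y,u)\le\liminf J(y_h,u_h)$.*

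Indeed, $y_h$ is bounded in $H^1$, the dynamics are affine in $u$, and $L$ is convex in $u$.

### A. Upper Bound

**Theorem 1 (Convergence).** *Let $(y,u)$ be feasible for (OCP). Suppose that, for all $t$, the state $y(t)$ lies in $\operatorname{int}\mathcal Y$ and $f$ has a $(d,e)$-seed at $y(t)$. Let $p,\sigma$ be as in Lemma 1. Then $\iota_h=O(h^\sigma)$. If $(y,u)$ is optimal, the transcription converges whenever $h^{2\sigma}\ll\omega\ll1$.*

*Proof:* Choose a compact neighborhood $K\subset\operatorname{int}\mathcal Y$ of the range of $y$ on which seeds exist. Choose $u^\circ\in\operatorname{int}\mathcal U$, and let $\bar u$ be the piecewise constant mean of $u$.

On successive intervals $[t_i,t_i+h]$, use the element of Lemma 1 with

$$
x=y_h(t_i),\qquad v=(1-\sqrt h)\,\bar u+\sqrt h\,u^\circ .
$$

The point $v$ has distance at least $c\sqrt h$ from $\partial\mathcal U$, and $u_h=v+O(h)$. Hence $u_h\in\mathcal U$ for small $h$. While the nodal values remain in $K$, Grönwall's inequality gives

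$$
|y_h-y|\le C\big(\|\bar u-u\|_{L^1}+\sqrt h\big)\to0 .
$$

The construction therefore reaches $T$ and yields a pair in $\mathcal B_h$ with $r=O(h^{2\sigma})$. Since $u_h\to u$ in $L^2$, we also have $J(y_h,u_h)\to J(y,u)$.

If $(y,u)$ is optimal and $h^{2\sigma}\ll\omega$, this gives $\limsup\Phi_h^\star\le J^\star$. Minimizers then satisfy $r=O(\omega)\to0$, and (C) completes the proof. ∎

### B. Lower Bound

Let $\mathcal J$ be the space of polynomial maps $\mathbb R^n\to\mathbb R^n$ of degree at most $S$. Let $P_x\in\mathcal J$ be the Taylor polynomial of $z\mapsto f(x+z)$.

**Theorem 2 (Inconsistency).** *Let $m<n$ and $p\ge1$.*

*(a) There is a nonzero polynomial $D$ on $\mathcal J$ such that, if $D(P_{y_0})\ne0$, then $\iota_h\ge c\,h^S$ for some $c>0$ and all small $h$.*

*(b) For $P_{y_0}$ in a nonempty open subset of $\mathcal J$, and small $T$, we have $\iota_h\asymp h^S$.*

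*Proof:* (a) Let $\mathcal Z$ be the set of $P\in\mathcal J$ for which there are polynomials $z,u$ of degree at most $p$ with

$$
z(0)=0,\qquad \dot z(0)\ne0,\qquad \dot z-P(z)-Bu=O(t^{S+1}).
$$

For fixed $(z,u)$ these are $n(S+1)$ independent affine conditions on $P$, because $\dot z(0)\neq0$. The pair has $np+m(p+1)<n(S+1)$ coefficients. Thus $\mathcal Z$ is semialgebraic of positive codimension. Choose $D\neq0$ that vanishes on $\mathcal Z$ and on $\{P:P(0)\in\operatorname{range}B\}$.

Let $D(P_{y_0})\neq0$. There is then a linear functional $\ell$ with $\ell B=0$ and $\ell f(y_0)=1$. We claim that, for some $\varepsilon>0$ and all $h\le\varepsilon$, every interval with $|y_h(t_i)-y_0|\le\varepsilon$ contributes at least $\varepsilon h^{2S+1}$ to $r$.

Otherwise there is a sequence of intervals with $h\to0$ and $x:=y_h(t_i)\to y_0$ whose root mean square residual is $o(h^S)$. For $0\le s\le1$ write

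$$
y_h(t_i+hs)=x+hQ(s),\qquad u_h(t_i+hs)=U(s).
$$

Since $f(y_h)+Bu_h$ is bounded, $Q'$ is bounded in $L^2(0,1)$. Hence $Q$ has bounded coefficients, and replacing $f$ by its Taylor polynomial costs $O(h^{S+1})$. Therefore

$$
R:=Q'-P_x(hQ)-BU
$$

is a polynomial of bounded degree whose coefficients are all $o(h^S)$.

The polynomial $\Theta:=\ell Q$ has bounded coefficients, $\Theta(0)=0$ and $\Theta'(0)\to1$. Solving a triangular system gives vectors $\beta_j=o(h^S)$ with

$$
R=\sum_{j=0}^S\beta_j\Theta^j+O(s^{S+1}).
$$

We absorb the residual into the vector field by setting

$$
\tilde P(z):=P_x(z)+\sum_{j=0}^Sh^{-j}\beta_j\,(\ell z)^j .
$$

The pair $z(t)=hQ(t/h)$, $u(t)=U(t/h)$ shows that $\tilde P\in\mathcal Z$. But $\tilde P\to P_{y_0}$, so $D(P_{y_0})=0$. This contradiction proves the claim.

Every pair in $\mathcal B_h$ with $r\le1$ satisfies $|y_h(t)-y_0|\le C\sqrt t$. The claim thus applies on a fixed initial time interval, and summation gives $r\ge c^2h^{2S}$.

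(b) Choose $w\notin\operatorname{range}B$ and $u^\circ\in\operatorname{int}\mathcal U$. Choose a left inverse $B^+$ of $B$ with $B^+w=0$, and a functional $\ell$ with $\ell w=1$. For a matrix polynomial $A(t)=\sum_{l<S}A_lt^l$, let

$$
f(y_0+z):=w-Bu^\circ+\gamma A(\ell z)B^+z .
$$

Then $(y_0+tw,u^\circ)$ is an exact trajectory. We show that the linearized residual maps onto $\mathbb R^n[t]/(t^S)$ for suitable $A$ and small $\gamma\ne0$.

Let $W,\zeta$ have degree at most $p$ and vanish at $0$, and let $\eta\in\mathbb R^m$. The variations $\delta y=BW+\gamma\zeta$ and $\delta u=\dot W+\gamma\eta t^p$ produce

$$
\gamma\,(\dot\zeta-AW-B\eta t^p)+O(\gamma^2).
$$

The term $\dot\zeta$ covers all orders below $p$. Put $g=S-p$. If $g=0$, surjectivity follows.

Otherwise take $A_l=C\Lambda^l\Gamma$, where $\Lambda$ is a diagonal $mp\times mp$ matrix with distinct nonzero entries. Then

$$
[t^{p+i}]\,AW=C\Lambda^i\chi\quad(0\le i<g),\qquad \chi:=\sum_{j=1}^p\Lambda^{p-j}\Gamma W_j .
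$$

Let the columns of $\Gamma$ be indicator vectors of $m$ disjoint sets of size $p$. By the Vandermonde determinant, $\chi\in\mathbb R^{mp}$ is arbitrary.

Use coordinates in which the first $m$ axes span $\operatorname{range}B$. Let the rows of $C$ be indicator vectors of disjoint sets, of size $g-1$ for the first $m$ rows and $g$ for the others. This is possible since $ng-m\le mp$. Now $\eta$ covers the first $m$ components at order $p$. By the Vandermonde determinant again, $\chi$ covers all remaining coefficients.

The implicit function theorem gives elements with residual $O(t^S)$ for all nearby Taylor polynomials and initial states. For small $T$ they can be concatenated within $\mathcal Y\times\mathcal U$, so $\iota_h=O(h^S)$. Removing the zeros of $D$ from this open set proves (b). ∎

### C. Generic Order

**Theorem 3 (Generic Order).** *Let $m<n$. For every $f$ in a residual subset of $C^\infty$ there are $T_0>0$ and $d\in\mathbb N$ with the following property. For all $T\le T_0$ and $p\ge2d+2$ there are $c,C>0$ such that, for small $h$,*

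$$
c\,h^S\le\iota_h\le C\,h^\sigma,\qquad \sigma:=\Big(1+\frac mn\Big)d\Big\lfloor\frac{p-2}d\Big\rfloor>S-2d-3 .
$$

*The transcription converges if $h^{2\sigma}\ll\omega\ll1$, and $\Phi_h^\star\to\infty$ if $\omega\ll h^{2S}$. If $m$ divides $n$, one may take $d=n/m$, and then $S-\sigma\le d+3$.*

*Proof:* Intersect the open dense set of Lemma 2 with the open dense sets $\{D(P_{y_0})\ne0\}$ for $p=1,2,\dots$. If $m$ divides $n$, use the $(n/m,1)$-seeds of Section II-D instead of Lemma 2.

Choose $T_0$ so that all trajectories remain in a neighborhood of $y_0$ in $\operatorname{int}\mathcal Y$ on which seeds persist. An optimal trajectory exists by the argument for (C). Now apply Theorems 1 and 2(a), and note that $\Phi_h^\star\ge T\min L+\iota_h^2/(2\omega)$.

Both bounds on the gap follow from $S-\sigma\le(1+m/n)(d+1)+m/n$. ∎

## IV. The Critical Scaling for Scalar Systems

Let $n=m=1$ and $B=1$. We make three assumptions.

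1. The function $f$ extends holomorphically to a connected neighborhood $\Omega$ of $\mathcal Y$.
2. Every state can be held at rest: $-f(\mathcal Y)\subset\operatorname{int}\mathcal U$.
3. There is no local identity $Z=f(X)$ between complex polynomials of degree at most $p$ with $X$ nonconstant.

The last holds for transcendental $f$ and for polynomials of degree greater than $p$. Since resting has zero residual, $\iota_h=0$. The question is now what it costs to move.

### A. Osculants

For $a\in\mathbb C^p$ put

$$
X(s):=x+\sum_{j=1}^pa_js^j,\qquad E_j(x,a):=[s^j]f(X(s)).
$$

Let $Z$ be the Taylor polynomial of degree $p$ of $f(X)$, and let $R:=f(X)-Z$. Rescaling $s$ by $\lambda$ multiplies $a_j$ and $E_j$ by $\lambda^j$.

We call $a\ne0$ an *osculant* if $E_j=0$ for $p<j<2p$. We call $x$ *regular* if $\partial(E_{p+1},\dots,E_{2p})/\partial a$ is nonsingular at every osculant. Euler's identity then gives $E_{2p}\neq0$ at every osculant. For regular real $x$ define

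$$
\nu(x):=\max\big\{|a_1|\,|E_{2p}(x,a)|^{-1/(2p)}:\ a\text{ a real osculant}\big\}.
$$

The set is nonempty, since $(0,\dots,0,1)$ is an osculant. The function $\nu$ is upper semicontinuous by scaling and compactness. It is lower semicontinuous by the implicit function theorem.

**Lemma 3 (Regularity).** *For any holomorphic $f$, let $a(x)$ be a holomorphic family of osculants with $E_{2p}\equiv\epsilon\in\{0,1\}$. If $\epsilon=0$ then $Z=f(X)$. If $\epsilon=1$ then the above Jacobian is nonsingular. Under assumptions 1 and 3, all but finitely many $x\in\mathcal Y$ are regular.*

*Proof:* We have $X_sZ_x-X_xZ_s=X_xR_s-X_sR_x$. The left side has degree below $2p$ in $s$, and the right side is $2p\epsilon s^{2p-1}+O(s^{2p})$. Hence

$$
X_sZ_x-X_xZ_s=2p\,\epsilon\,s^{2p-1}. \tag{3}
$$

Let $\epsilon=0$. Near $s=0$ we may use $(X,s)$ as coordinates, and (3) says that $R$ does not depend on $s$ in them. Since $R=0$ at $s=0$, we get $R\equiv0$.

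Let $\epsilon=1$. By (3), $X_s$ and $Z_s$ have no common zero $s\neq0$, and one of them has degree $p-1$. A kernel vector of the Jacobian gives polynomials $\xi,\zeta$ of degree at most $p$ with $\xi(0)=0$ and $f'(X)\xi-\zeta=O(s^{2p+1})$. Then

$$
X_s\zeta-Z_s\xi=R_s\xi-X_s\,(f'(X)\xi-\zeta)=O(s^{2p}),
$$

so both sides vanish. Thus $(\xi,\zeta)=\gamma\,(X_s,Z_s)$ with a rational function $\gamma=O(s^2)$. It has no finite poles, and the degree bound gives $\deg\gamma\le1$. Therefore $\gamma=0$ and $\xi=0$.

Finally, the irregular points are those where a weighted homogeneous system in $a$ has a nonzero solution. By elimination they form an analytic subset of $\Omega$, which is discrete or all of $\Omega$. In the latter case there is, on some disc, a holomorphic family of osculants with singular Jacobian. After shrinking the disc and rescaling, it has $E_{2p}\equiv0$ or $E_{2p}\equiv1$. The first contradicts assumption 3, and the second was excluded above. ∎

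### B. Cost of One Interval

Let $\|\cdot\|$ be the norm of $L^2(0,1)$. Let $\Pi=\sum_j\pi_js^j$ be the monic shifted Legendre polynomial of degree $2p$. It has the least norm among monic polynomials of that degree, and

$$
c_p:=\|\Pi\|^2=\frac1{4p+1}\binom{4p}{2p}^{-2}.
$$

**Lemma 4 (One Interval).** *Let $K$ be a compact interval of regular states and let $\eta>0$. There is $\varepsilon>0$ such that the following hold for $x\in K$.*

*(i) If $X,Z$ are any real polynomials of degree at most $p$ with $X(0)=x$, $X(1)=x+\delta$ and $|X-x|\le\varepsilon$ on $[0,1]$, then*

$$
\|f(X)-Z\|^2\ge c_p\,\big|\delta/(\nu(x)+\eta)\big|^{4p}.
$$

*(ii) If $\nu>0$ on $K$ and $|\delta|\le\varepsilon$, there are real polynomials $X,Z$ of degree at most $p$ with $X(0)=x$, $X(1)=x+\delta$ and*

$$
\|f(X)-Z\|^2\le(1+\eta)\,c_p\,|\delta/\nu(x)|^{4p}.
$$

*They satisfy $X'=\delta+O(\delta^2)$ and $f(X)-Z=O(\delta^2)$ uniformly.*

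*Proof:* (i) Suppose there are counterexamples with $X-x\to0$. Write $X=x+\sum_jb_j(\lambda s)^j$ with $\max|b_j|=1$ and $\lambda\downarrow0$. Pass to a subsequence with $(x,b)\to(x_*,b_*)$. Since $\delta=\lambda b_1+O(\lambda^2)$, the functions $\lambda^{-2p}(f(X)-Z)$ are bounded in norm.

Up to $O(\lambda)$, these functions are polynomials of degree at most $2p$, with coefficients $\lambda^{j-2p}E_j(x,b)$ for $j>p$. So $b_*$ is an osculant at $x_*$. In the limit, the violated inequality gives

$$
c_p\,E_{2p}(x_*,b_*)^2\le c_p\,\big|b_{*,1}/(\nu(x_*)+\eta)\big|^{4p}.
$$

This contradicts the definition of $\nu$.

(ii) By compactness it suffices to work near one $x_*\in K$. Take a maximizing osculant with $E_{2p}=\pm1$ and first coefficient $\nu(x_*)$. By regularity, it extends to a smooth solution $b(x,\lambda)$ of

$$
E_j(x,b)=\pm\pi_j\lambda^{2p-j}\qquad(p<j\le2p).
$$

For $X=x+\sum_jb_j(\lambda s)^j$ and a suitable $Z$, we obtain

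$$
f(X)-Z=\pm\lambda^{2p}\Pi+O(\lambda^{2p+1}).
$$

The relation $\delta=b_1\lambda+O(\lambda^2)$ is invertible, and $b_1/\nu(x)$ is close to $1$. ∎

### C. Limit Problem

**Theorem 4 (Threshold).** *Let assumptions 1–3 hold and let $\omega\to0$.*

*(a) If $\omega\ll h^{4p}$, the minimizing states converge uniformly to the constant $y_0$, whatever the objective.*

*(b) Suppose that every state in $\mathcal Y$ is regular with $\nu>0$, and that $h^{4p}/\omega\to\kappa\in[0,\infty)$. Then the transcription converges to (OCP) with $J$ replaced by*

$$
J_\kappa:=J+\frac{\kappa c_p}2\int_0^T\Big|\frac{\dot y}{\nu(y)}\Big|^{4p}dt .
$$

*For such $\mathcal Y$, unless resting at $y_0$ is optimal, $\Phi_h^\star\to J^\star$ if and only if $\omega\gg h^{4p}$.*

*Proof:* Comparison with the resting pair shows that minimizers have $r=O(\omega)$. Let $(y,u)$ be a cluster point as in (C). Let $I$ be a closed time interval on which $y$ is regular, and let $\hat y_h$ be the piecewise linear interpolant of $y_h$.

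Apply Lemma 4(i) to $X(s)=y_h(t_i+hs)$ and $Z(s)=(\dot y_h-u_h)(t_i+hs)$. For small $h$, summation gives

$$
h^{-4p}r\ge c_p\int_I\Big|\frac{\hat y_h'}{\nu(y)+2\eta}\Big|^{4p}dt .
$$

By weak lower semicontinuity,

$$
\liminf h^{-4p}r\ge c_p\int_I\Big|\frac{\dot y}{\nu(y)+2\eta}\Big|^{4p}dt. \tag{4}
$$

In case (a) the left side is zero, so $y$ is constant on every such $I$. Since only finitely many states are irregular, $y\equiv y_0$.

In case (b), taking $I=[0,T]$ and $\eta\to0$ in (4) gives $\liminf\Phi_h^\star\ge J_\kappa(y,u)$ along the subsequence.

For the converse, let $(y,u)$ be any feasible pair and let $0<\theta<1$. The slowed pair

$$
y^\theta(t):=y(\theta t),\qquad u^\theta(t):=\theta u(\theta t)-(1-\theta)f(y(\theta t))
$$

is feasible, and its cost $J_\kappa$ tends to that of $(y,u)$ as $\theta\to1$. By assumption 2 we may therefore suppose that $u$ stays in a compact subset of $\operatorname{int}\mathcal U$.

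On each interval, apply Lemma 4(ii) with $x=y(t_i)$ and $\delta=y(t_i+h)-y(t_i)$. Put $y_h=X$ and $u_h=X'/h-Z$. The polynomial $X$ is monotone, so $y_h\in\mathcal Y$. Also $u_h=\bar u+O(h)\in\mathcal U$. Summation and $\eta\to0$ give $\limsup\Phi_h^\star\le J_\kappa(y,u)$, which proves (b).

For the last assertion, pass to subsequences on which $h^{4p}/\omega$ has a limit in $[0,\infty]$. If that limit is positive and $\Phi_h^\star\to J^\star$, then (a) or (b) produces an optimal pair with $\dot y=0$. ∎

### D. Positivity of $\nu$

Write $f_j=f^{(j)}(x)/j!$. For $p=1$, a state is regular if $f_2\neq0$, and $\nu=|f_2|^{-1/2}$. For $p=2$, it is regular if $f_2\ne0$ and $4f_2f_4\neq5f_3^2$, and

$$
\nu=\big|f_4-5f_3^2/(4f_2)\big|^{-1/4}.
$$

For squarefree $p$ and generic real Taylor coefficients, [12, Thm. 4.3] provides a real osculant for which $s\mapsto(X,Z)$ is generically injective. To conclude that $\nu>0$ we need $a_1\ne0$.

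**Lemma 5 (Smooth Contact).** *For every $p$, and for $(f_2,\dots,f_{2p})$ outside a proper algebraic set, $x$ is regular and every generically injective osculant has $a_1\ne0$.*

*Proof:* Take $x=0$. Regularity is a Zariski open condition, and it is nonvacuous by Lemma 3 applied to $\exp$. On the regular set, the osculants with $E_{2p}=1$ form finitely many local holomorphic branches.

The exceptional set is constructible, so it suffices to show that it is nowhere dense. We need only consider a branch with $a_1\equiv0$. Let $\mu\ge2$ be the least index with $a_\mu\not\equiv0$, and work near a point where $a_\mu\neq0$. Put $i=\lfloor2p/\mu\rfloor\ge2$.

Suppose that $\mu$ does not divide $2p$. Let $\partial$ denote the derivative along the branch with respect to $f_i$. Then

$$
X_s\,\partial Z-Z_s\,\partial X=X_sX^i+R_s\,\partial X-X_s\,\partial R=X_sX^i+O(s^{2p+\mu-1}).
$$

The term $X_sX^i$ has exact order $\mu(i+1)-1$, which lies between $2p$ and $2p+\mu-2$. The left side has degree below $2p$, a contradiction.

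Hence $2p=\mu i$. On the branch, the equations $E_j=0$ for $p<j<2p$ involve only $f_2,\dots,f_{i-1}$. The only other Taylor coefficient in $E_{2p}$ enters through the term $f_ia_\mu^i$.

Freeze $f_i,\dots,f_{2p}$, so that $a$ and $\psi:=f_i-a_\mu^{-i}$ become functions of $f_2,\dots,f_{i-1}$. Replacing $f_i$ by $\psi$ makes $E_{2p}$ vanish. Let $\tilde f$ solve the holomorphic differential equation

$$
\frac{\tilde f^{(i)}}{i!}=\psi\Big(\frac{\tilde f''}{2!},\dots,\frac{\tilde f^{(i-1)}}{(i-1)!}\Big),
$$

with the same derivatives of order below $i$ at $0$ as $f$.

Then $\tilde f$ has a holomorphic family of osculants with $E_{2p}\equiv0$. Since $\tilde f(X)-f(X)=O(s^{2p})$, the polynomial $Z$ at $x=0$ is unchanged, and Lemma 3 gives $Z=\tilde f(X)$. Thus $(X,Z)$ is $\mu$-to-one near $s=0$, and is not generically injective. ∎

Consequently, let $p$ be squarefree and let $f$ have generic Taylor coefficients at one state. By analyticity, all but finitely many states in $\mathcal Y$ are regular with $\nu>0$. Theorem 4(b) applies on every compact state interval that avoids the exceptions.

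## V. Examples

### A. Bang-Singular Problem

*1) Setting.* The control problem in [1] has $f(y)=y^2/2$, $L=y^2+tu$, $\mathcal Y=\mathcal U=[-1,1]$, $y_0=1/2$, $T=5$ and $p=1$. Every state is regular, $\nu=\sqrt2$ and $c_1=1/180$.

*2) Results.* The transcription converges throughout $h^4\ll\omega\ll1$. For $\omega=h^4/\kappa$, it minimizes in the limit

$$
J+\frac{\kappa}{1440}\int_0^5\dot y^4\,dt .
$$

For $\omega\ll h^4$ it returns the resting pair $y\equiv1/2$, $u\equiv-1/8$. This pair has $r=0$, so the instance locks and is not infeasible, as is stated in [1]. This agrees with the last row of [1, Table III], which reports zero residual and a mesh-independent optimality gap.

### B. Dubins Car

*1) Setting.* Let $\dot y=(\cos y_3,\sin y_3,u)$. The drift takes values in a plane, so Section II-D applies with $n'=2$. For $V(s)=s$, the determinant of $[M_1\ M_2]$ in that plane is $1/2$. Hence there is a $(2,1)$-seed at every state.

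*2) Results.* Let $p\ge6$, and suppose that an optimal trajectory lies in $\operatorname{int}\mathcal Y$. On any horizon, Theorem 1 gives convergence for

$$
h^{6\lfloor(p-2)/2\rfloor}\ll\omega\ll1 .
$$

For $p=10$ the lower limit is $h^{24}$, whereas the approximation order gives $h^{20}$.

## VI. Conclusions

For generic underactuated systems on short horizons, the inconsistency of an integral penalty transcription has order $(1+m/n)p+O(1)$. The gain over $p$ comes from the higher coefficients of the control. For regular scalar systems with $\nu>0$, the threshold is exactly $h^{4p}$, and at the threshold the discretization adds an explicit penalty on $\dot y$.

The results are asymptotic in $h$, and their constants may grow with $p$. It remains open to determine the exact order for every generic system, to extend Theorem 3 to long horizons, and to find the limit problem when $n>1$.
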